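\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newcommand{\cind}{\mathrel{\perp\mspace{-9mu}\perp}}
\newcommand{\notcind}{\mathrel{\,\not\!\cind}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\an}{an}

\title{Causal Additive Models with Unobserved Variables:\\
A Short Proof of the Soundness and Completeness of CAM-UV-X}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a causal additive model with hidden variables, the CAM-UV-X algorithm labels each pair of observed variables as a visible edge, a visible non-edge, or an invisible pair. We give a short, self-contained proof that these labels are sound and complete. It rests on one criterion: two regression residuals can be made independent exactly when two sets of ancestors are disjoint. The existing proof presupposes that regression cannot cancel the noise carried by an omitted parent. We prove this fact from the chain rule under explicit conditions. Two counterexamples show that these conditions cannot be dropped, and that the theorem is false under its printed assumptions alone.
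\end{abstract}

\section{INTRODUCTION}

Restrictions on the form of structural equations can reveal causal directions that conditional independence leaves open~\citep{hoyer}. In Causal Additive Models (CAMs)~\citep{buhlmann}, each parent contributes its own nonlinear term, so the effect of an observed parent can be subtracted by regression. This remains useful when other parents are hidden.

\citet{maeda} show that the obstacles in this setting are unobserved backdoor paths and unobserved causal paths. They give three characterizations in terms of regression residuals: one for pairs joined by such a path, and one each for the remaining edges and non-edges. They also propose the search method CAM-UV.

\citet{pham} observe that CAM-UV can leave identifiable pairs unresolved, and extend it to CAM-UV-X. Their main theorem states that CAM-UV-X is sound and complete for all three types of pairs. Its proof uses the three characterizations, extended to subsets of the observed variables, a lemma on non-parents, and five propositions on regression sets. It then treats six claims in turn. The soundness of CAM-UV is used without proof.

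We replace these steps by a formula for the outcome of every residual test. Our contributions are the following.
\begin{itemize}
\item We prove that two residuals can be made independent if and only if two explicit sets of ancestors are disjoint. No lemma of the earlier papers is used.
\item We deduce the soundness of CAM-UV, and then all six claims about CAM-UV-X at once. Regression sets never have to be pruned, because the search always includes the regression on the true observed parents.
\item We correct the hypotheses. We do not prove the theorem under its printed assumptions alone, since in that form it is false (Proposition~\ref{prop:scope}). We use residual faithfulness as \citet{maeda} word it, and we require nonlinearity jointly of the functions leaving a vertex. Causal faithfulness is not needed. The two conditions serve only to prove facts that \citet{pham} take as given; wherever those facts hold, our argument for CAM-UV-X applies unchanged (Remark~\ref{rem:strength}).
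\end{itemize}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:theory} states the criterion, and Section~\ref{sec:search} applies it to the two algorithms. Section~\ref{sec:conclusions} concludes. The entire proof of the theorem is in Appendix~\ref{app:proofs}.

\section{PRELIMINARIES}\label{sec:prelim}

\subsection{The causal model}
Consider a finite DAG on $V=X\cup U$, where the variables in $X$ are observed and those in $U$ are hidden. We identify a variable $v_i$ with its index, and write $x_i$ when it is observed. Its parents and children are $\pa(i)$ and $\ch(i)$, and its observed parents are $P_i=\pa(i)\cap X$. The set $\an(W)$ consists of $W$ and all its ancestors. The data are generated by
\begin{equation}\label{eq:model}
v_i=\sum_{k\in\pa(i)}f_k^{(i)}(v_k)+n_i ,
\end{equation}
with nonlinear causal functions $f_k^{(i)}$ and mutually independent noises $n_i$.

The class $\mathcal G$ consists of the additive regression functions $G(M)=\sum_{m\in M}g_m(x_m)$. The components $g_m$ range over a fixed family that contains the causal functions and the zero function, so a regression may ignore a regressor. A \emph{residual} of $x_i$ is a variable $x_i-G(M)$ with $G\in\mathcal G$ and $M\subseteq X\setminus\{i\}$. By Eq.~(\ref{eq:model}), it is a function of the noise vector $n\in\mathbb R^V$. It \emph{involves} $n_k$ if this function is not constant in the coordinate $n_k$.

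\begin{assumption}[residual faithfulness]\label{as:faithful}
For $i\ne j$, a residual of $x_i$ and a residual of $x_j$ that involve a common noise are dependent.
\end{assumption}

\citet{maeda} state this condition in words and then restate it, for residuals $r$ and $s$, as
\begin{equation}\label{eq:printed}
(n_k\notcind r)\land(n_k\notcind s)\ \Rightarrow\ r\notcind s .
\end{equation}
\citet{ashman} keep the words, and \citet{pham} keep the formula. The formula is weaker, since a residual can involve $n_k$ and still be independent of it.

\begin{assumption}[joint nonlinearity]\label{as:nonlinear}
The causal functions and the components $g_m$ are differentiable. For each $k\in V$, no nontrivial linear combination of the functions $f_k^{(c)}$, $c\in\ch(k)$, is affine.
\end{assumption}

At a vertex with one child, the second condition is ordinary nonlinearity. With several children it is a further restriction, which the earlier papers do not state. It allows polynomials of distinct degrees at least two, for example, but not two quadratics.

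\subsection{Visible and invisible pairs}
The paths below are due to \citet{maeda}, and the names for pairs to \citet{pham}.

\begin{definition}[Unobserved paths]
An unobserved causal path (UCP) from $x_j$ to $x_i$ is a directed path $x_j\to\cdots\to u\to x_i$ with $u\in U$. An unobserved backdoor path (UBP) is a path $x_i\leftarrow u\leftarrow\cdots\leftarrow v\to\cdots\to u'\to x_j$ with $u,u'\in U$, where $v$ may equal $u$, $u'$, or both.
\end{definition}

\begin{definition}[Labels]
A pair of observed variables is invisible if a UBP, or a UCP in either direction, joins them. Otherwise it is visible. A visible pair is a visible edge, with its direction, if the two variables are adjacent, and a visible non-edge if they are not.
\end{definition}

\section{INDEPENDENCE BETWEEN REGRESSION RESIDUALS}\label{sec:theory}

For $i\in X$ and $M\subseteq X\setminus\{i\}$, define
\[
S_i(M)=\{i\}\cup\an\big(\pa(i)\setminus M\big).
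\]
This set lists the noises that still reach $x_i$ once the terms of its parents in $M$ are subtracted. It shrinks as $M$ grows, and its smallest value is $S_i(P_i)$. These smallest sets determine visibility.

\begin{lemma}[visibility]\label{lem:graph}
A pair $(x_i,x_j)$ is visible if and only if $S_i(P_i)\cap S_j(P_j)=\varnothing$.
\end{lemma}

The next lemma says that no regression on $M$ removes any of the listed noises, even if $M$ contains descendants of $x_i$.

\begin{lemma}[no cancellation]\label{lem:noise}
Under Assumption~\ref{as:nonlinear}, every residual $x_i-G(M)$ involves $n_k$ for all $k\in S_i(M)$.
\end{lemma}

For $i\ne j$, $M\subseteq X\setminus\{i\}$ and $N\subseteq X\setminus\{j\}$, let $T(i,M;j,N)$ be the statement
\[
\exists\,G_1,G_2\in\mathcal G:\quad x_i-G_1(M)\cind x_j-G_2(N).
\]

\begin{lemma}[disjointness criterion]\label{lem:criterion}
Under Assumptions~\ref{as:faithful} and~\ref{as:nonlinear},
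\begin{equation}\label{eq:criterion}
T(i,M;j,N)\iff S_i(M)\cap S_j(N)=\varnothing .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] If $T(i,M;j,N)$ holds, the pair is visible. Moreover, $j\in P_i$ implies $j\in M$, and $i\in P_j$ implies $i\in N$.
\item[(b)] If the pair is visible, $T(i,P_i;j,P_j)$ holds.
\end{enumerate}
\end{lemma}

\noindent\textbf{Example 1.} Take the graph with $x_1\leftarrow u_1\to x_3\leftarrow u_2\to x_2$ and $x_1\to x_2\leftarrow x_3$, from Fig.~1a of \citet{pham}. The sets $S_1(\varnothing)=\{x_1,u_1\}$ and $S_2(\{x_1,x_3\})=\{x_2,u_2\}$ are disjoint, so $x_1\to x_2$ is visible. Omitting either regressor of $x_2$ puts $u_1$ in both sets. The pair $(x_2,x_3)$ is invisible, because $u_2$ lies in every $S_2(M)$ and every $S_3(N)$.

\section{SEARCH METHODS}\label{sec:search}

Both algorithms test statements $T(i,M;j,N)$ by fitting additive regressions and applying an independence test to the residuals. Their correctness is studied for error-free tests.

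\begin{assumption}[exact tests]\label{as:test}
The test of $T(i,M;j,N)$ passes if and only if the statement is true. A joint test of one residual against several others passes only if each of the corresponding statements is true.
\end{assumption}

The first sentence is Assumption~3 of \citet{pham}. The second spells it out for the joint test inside CAM-UV.

The algorithms maintain a matrix $A$ in which $A(i,j)=1$ asserts the edge $x_j\to x_i$ and $A(i,j)=0$ denies it. An unresolved pair has both entries NaN. We call $A$ \emph{sound} if every resolved pair is visible and has correct entries.

\subsection{The CAM-UV algorithm}
CAM-UV \citep[Algorithms~1 and~2]{maeda} keeps a set $L_i$ of candidate parents for each $x_i$, initially empty.
\begin{itemize}
\item \emph{Phase 1} repeatedly replaces some $L_i$ by $L_i\cup K$, where $K\subseteq X\setminus\{i\}$. It does so only if the residual of $x_i$ on $L_i\cup K$ passes the joint test against the residuals of $x_j$ on $L_j$, $j\in K$. Its other rules for choosing $i$ and $K$, including the bound on $|K|$, play no role here.
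\item \emph{Phase 2} visits each $i$ and each $j\in L_i$, and deletes $j$ from $L_i$ if $T(i,L_i\setminus\{j\};j,L_j)$ passes.
\item \emph{Output.} Each remaining $j\in L_i$ is reported as an edge $x_j\to x_i$. Any other pair is reported as a non-edge if $T(i,L_i;j,L_j)$ passes, and is unresolved otherwise.
\end{itemize}

\begin{lemma}\label{lem:camuv}
Under Assumptions~\ref{as:faithful}--\ref{as:test}, CAM-UV returns a sound matrix.
\end{lemma}

\subsection{The CAM-UV-X algorithm}
CAM-UV-X \citep[Algorithms~1--5]{pham} runs CAM-UV and then calls \texttt{checkVisible} once on each unresolved pair $(x_i,x_j)$. This procedure forms
\[
Q=\{k\in X\setminus\{i,j\}: A(i,k)\ne0\ \text{ or }\ A(j,k)\ne0\},
\]
where NaN counts as nonzero. For all $M,N\subseteq Q$, it tests
\begin{equation}\label{eq:tests}
T(i,M;j,N),\qquad T(i,M\cup\{j\};j,N),\qquad T(i,M;j,N\cup\{i\}).
\end{equation}
A passed test \emph{excludes} $x_j\to x_i$ if $x_j$ is not among its regressors for $x_i$, and likewise for the reverse edge. If no test passes, the pair stays unresolved. Otherwise each excluded edge gets the entry $0$, and the remaining edge, if any, gets $1$. The published code stops once both edges are excluded, which gives the same result.

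As in the proof of \citet{pham}, the labels are those held after these calls, with unresolved pairs labeled invisible. Three further procedures add information about invisible pairs. Of these, \texttt{checkCI} and \texttt{checkParentInvi} write only to pairs labeled invisible. The third, \texttt{checkOnPath}, changes $A$ only by setting $A(k,i)=0$, for a third variable $x_k$, when $x_j\to x_i$ is a reported edge and every test $T(i,M;j,N)$ with $k\notin M\cup N$ fails.

An algorithm is \emph{sound} for a label if it gives that label only to pairs that have it, and \emph{complete} if it gives it to all of them.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:faithful}--\ref{as:test}, CAM-UV-X gives every pair its true label. It is therefore sound and complete for visible edges, for visible non-edges, and for invisible pairs.
\end{theorem}

\begin{remark}\label{rem:strength}
The proof in Appendix~\ref{app:main} uses only Assumption~\ref{as:test}, Lemma~\ref{lem:criterion}(a,b), and Lemma~\ref{lem:camuv}. Part~(b) holds in every model of the form~(\ref{eq:model}). Part~(a) is contained in Lemmas~1 and~3 of \citet{pham}, and they take the conclusion of Lemma~\ref{lem:camuv} as given. Our argument thus covers every model, differentiable or not, in which the premises of their proof are true.
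\end{remark}

The printed hypotheses of \citet{pham} are exact tests, Eq.~(\ref{eq:printed}), and the Causal Faithfulness Condition (CFC), which says that every conditional independence on $V$ comes from d-separation. They do not imply those premises.

\begin{proposition}\label{prop:scope}
There are two models that satisfy CFC and Eq.~(\ref{eq:printed}) and in which CAM-UV-X, with exact tests, mislabels a pair. The first also satisfies Assumption~\ref{as:nonlinear}. The second also satisfies Assumption~\ref{as:faithful}.
\end{proposition}

Hence Assumption~\ref{as:faithful} cannot be weakened to Eq.~(\ref{eq:printed}), and Assumption~\ref{as:nonlinear} cannot be omitted. The models are given in Appendix~\ref{app:scope} and are not used in the proof of Theorem~\ref{thm:main}. Appendix~\ref{app:related} records the sources of our ideas.

\section{CONCLUSIONS}\label{sec:conclusions}
We reduced every residual test to the disjointness of two sets of ancestors, and read off the correctness of CAM-UV-X from this criterion. Like the original theorem, the result concerns exact tests and makes no claim about orienting invisible pairs. Joint nonlinearity cannot be dropped in general, but we do not claim that every individual model needs it. Describing exactly which linear relations among causal functions mislead the algorithm is left open.

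\appendix

\section{PROOFS}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:graph}}
Write $S_i=S_i(P_i)$. It consists of $i$, the hidden parents of $i$, and their ancestors. A UCP from $x_j$ to $x_i$ exists exactly when $j\in S_i$, and the source of a UBP lies in $S_i\cap S_j$. So the two sets meet if the pair is invisible.

Conversely, suppose that they meet and there is no UCP, so that $j\notin S_i$ and $i\notin S_j$. Then $\an(u)\cap\an(u')\neq\varnothing$ for some hidden parents $u$ of $i$ and $u'$ of $j$. Take the last vertex $v$ of this intersection in a topological order. Directed paths from $v$ to $u$ and to $u'$ share only $v$. They avoid $i$ and $j$, by acyclicity and because $j\notin S_i$ and $i\notin S_j$. Adding $u\to x_i$ and $u'\to x_j$ gives a UBP. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}
Write the residual as $r=\sum_k a_k(v_k)$, where $a_i(t)=t$, $a_m=-g_m$ for $m\in M$, and $a_k=0$ otherwise. Eq.~(\ref{eq:model}) defines a bijection $n\leftrightarrow v$ of $\mathbb R^V$ that is differentiable in both directions. Regard $D_k=\partial r/\partial n_k$ as a function of $v$. Since $n_c=v_c-\sum_{l\in\pa(c)}f_l^{(c)}(v_l)$, differentiating $r$ with respect to $v_k$ gives
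\begin{equation}\label{eq:chain}
D_k=a_k'(v_k)+\sum_{c\in\ch(k)}D_c\,\big(f_k^{(c)}\big)'(v_k).
\end{equation}
By induction from the sinks, $D_k$ depends only on the values of $k$ and its descendants. In particular, no $D_c$ on the right depends on $v_k$. Two facts follow.
\begin{enumerate}
\item[(i)] \emph{If $D_k$ is constant, so is $D_c$ for each child $c$.} Take any $v$ and $\tilde v$, set the $k$th coordinate of both to $t$, and subtract the two instances of Eq.~(\ref{eq:chain}). Then $\sum_c\big(D_c(v)-D_c(\tilde v)\big)f_k^{(c)}$ has zero derivative at every $t$. Its coefficients vanish by Assumption~\ref{as:nonlinear}.
\item[(ii)] \emph{If also $k\notin M$, then $D_c\equiv0$ for each child $c$.} Here $a_k'$ is constant, so Eq.~(\ref{eq:chain}) makes $\sum_cD_cf_k^{(c)}$ affine, and Assumption~\ref{as:nonlinear} applies again.
\end{enumerate}
If $D_i\equiv0$, then (ii) and Eq.~(\ref{eq:chain}) give $D_i=a_i'=1$, which is absurd. Hence $D_i\not\equiv0$. Now let $k\in\an(w)$ with $w\in\pa(i)\setminus M$. If $D_k\equiv0$, then (i), applied along a path from $k$ to $w$, makes $D_w$ constant. Then (ii) at $w$ gives $D_i\equiv0$, a contradiction. \qed

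\subsection{Proof of Lemma~\ref{lem:criterion}}
If $k\in S_i(M)\cap S_j(N)$, both residuals involve $n_k$ for all $G_1,G_2$, by Lemma~\ref{lem:noise}. They are dependent by Assumption~\ref{as:faithful}. If the sets are disjoint, choose $g_m=f_m^{(i)}$ for the parents of $i$ in $M$ and $g_m=0$ otherwise. The residual is $n_i+\sum_{w\in\pa(i)\setminus M}f_w^{(i)}(v_w)$, a function of the noises indexed by $S_i(M)$. Do the same for $j$. The two residuals are functions of disjoint sets of noises, so they are independent.

Part~(b) and the first claim of (a) now follow from Lemma~\ref{lem:graph} and $S_i(P_i)\subseteq S_i(M)$. If $j\in P_i\setminus M$, then $j\in S_i(M)\cap S_j(N)$. This and its mirror image give the rest of (a). \qed

\subsection{Proof of Lemma~\ref{lem:camuv}}
Throughout Phase~1,
\begin{equation}\label{eq:invariant}
j\in L_i\ \Rightarrow\ S_i(L_i)\cap S_j(L_j)=\varnothing ,
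\end{equation}
because Eq.~(\ref{eq:criterion}) gives this when $j$ is inserted, and the sets only shrink afterwards. Phase~2 never deletes a parent, by Lemma~\ref{lem:criterion}(a). For a non-parent $j\in L_i$ we have $S_i(L_i\setminus\{j\})=S_i(L_i)$. So its test passes, it is deleted, and Eq.~(\ref{eq:invariant}) is preserved. Each reported edge is therefore a true edge, and it is visible by Eq.~(\ref{eq:invariant}) and Lemma~\ref{lem:criterion}. Each reported non-edge has passed a test with $j\notin L_i$ and $i\notin L_j$, so it is a visible non-edge by Lemma~\ref{lem:criterion}(a). \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The matrix is initially sound by Lemma~\ref{lem:camuv}. By induction on the calls, it suffices to show that \texttt{checkVisible}, run on a sound matrix, gives $(x_i,x_j)$ its true label.

If the pair is invisible, no test passes, by Lemma~\ref{lem:criterion}(a). Suppose that it is visible. A sound matrix denies no true edge, so $Q\supseteq(P_i\cup P_j)\setminus\{i,j\}$. As $i$ and $j$ are not both parents of each other, $T(i,P_i;j,P_j)$ is among the tests in Eq.~(\ref{eq:tests}). It passes by Lemma~\ref{lem:criterion}(b), and it excludes each of the two possible edges that is absent. By Lemma~\ref{lem:criterion}(a), no test excludes an edge that is present. The label is therefore correct.

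The later procedures preserve the entries of visible pairs. Only \texttt{checkOnPath} could change one. When it sets $A(k,i)=0$ for a reported edge $x_j\to x_i$, Lemma~\ref{lem:criterion}(b) forces $k\in P_i\cup P_j$. Then $x_k$ is an ancestor of $x_i$, and $0$ is the correct entry. \qed

\section{SCOPE OF THE ASSUMPTIONS}\label{app:scope}
We prove Proposition~\ref{prop:scope}. \citet{pham} require Eq.~(\ref{eq:printed}) for all $i,j$ and all regression sets $M,N\subseteq X$, and we verify it in this generality.

\subsection{Eq.~(\ref{eq:printed}) cannot replace Assumption~\ref{as:faithful}}
Let $n_1\in\{-1,0,1\}$ and $n_u,n_2\in\{0,1\}$. Choose the four probabilities of their nonzero values to be algebraically independent over $\mathbb Q$. Let $f$ be the cubic with values $0,1,1,2$ at $0,1,2,3$, and set
\[
x_1=n_1,\qquad u=2x_1^2+n_u,\qquad x_2=f(u)+n_2 ,
\]
with $u$ hidden. Allow all differentiable components in $\mathcal G$. Then Assumption~\ref{as:nonlinear} holds.

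\textbf{Failure.} The pair $(x_1,x_2)$ is invisible. However, $f(u)=x_1^2+n_u$ almost surely, so $x_2-x_1^2=n_u+n_2\cind x_1$. If CAM-UV does not resolve the pair, \texttt{checkVisible} does. In either case it is labeled visible.

\textbf{Eq.~(\ref{eq:printed}).} Let $r$ and $s$ be any functions of the noises, both dependent on $n_k$. Choose events $E=\{r=a\}$ and $F=\{s=b\}$ that are dependent on $n_k$. The probabilities of $E$, $F$ and $E\cap F$ are integer polynomials in the four parameters, of degree at most one in the parameters of $n_k$. For $E$ the degree is exactly one, since the coefficients $\Pr(E\mid n_k=t)-\Pr(E\mid n_k=0)$ are not all zero. The same holds for $F$. Thus $\Pr(E)\Pr(F)-\Pr(E\cap F)$ is a nonzero polynomial, and its value is nonzero by algebraic independence.

\textbf{CFC.} All three variables are dependent on $n_1$, and hence on each other. Given $x_1=0$, the variables $u=n_u$ and $x_2=n_u+n_2$ are correlated. Given $x_2=1$, the quantity $x_1^2=\lfloor u/2\rfloor$ is not constant, so $x_1$ and $u$ are dependent. Only $x_1\cind x_2\mid u$ remains, and it is a d-separation.

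\subsection{Assumption~\ref{as:nonlinear} cannot be omitted}
Let the components in $\mathcal G$ be all real polynomials, and consider the fully observed model
\[
x_1=n_1,\qquad x_2=x_1^2+n_2,\qquad x_3=x_1^2+x_2^2+n_3 .
\]
The two functions leaving $x_1$ coincide. For any noise distributions,
\begin{equation}\label{eq:cancel}
x_3-(x_2^2+x_2)=n_3-n_2\cind x_1 ,
\end{equation}
although $x_1$ is a parent of $x_3$. We choose noises for which Assumption~\ref{as:faithful} and CFC hold.

\textbf{The noises.} Let $\varphi$ be the standard normal density, and let $\psi$ be a smooth function supported in $[-1,1]$ with integral one. Give $n_k$ the density $\varphi+\sum_{d\ge1}\epsilon_{k,d}\psi^{(d)}$, where $|\epsilon_{k,d}|\,\|\psi^{(d)}\|_\infty<2^{-d}\varphi(1)$. This density is continuous and positive. By integration by parts, $\epsilon_{k,d}$ does not affect the moments of order below $d$, and it enters $\mu_{k,d}=\mathbb E[n_k^d]$ with slope $(-1)^dd!$. Choosing the coefficients in order of increasing $d$, and avoiding countably many values each time, makes all the $\mu_{k,d}$ algebraically independent over $\mathbb Q$.

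\textbf{Assumption~\ref{as:faithful} and Eq.~(\ref{eq:printed}).} Let $r$ and $s$ be polynomials in the noises, of degrees $a,b\ge1$ in $n_k$. If they were independent, then $\mathbb E[(rs)^{2t}]=\mathbb E[r^{2t}]\,\mathbb E[s^{2t}]$ for all integers $t\ge1$. The highest moment of $n_k$ in this equation is $\mu_{k,2t(a+b)}$. It occurs only on the left, with coefficient $\mathbb E[\ell^{2t}]>0$, where $\ell$ is the leading coefficient of $rs$ in $n_k$. By induction on $t$, these infinitely many moments would lie in the field generated by the other moments and the finitely many coefficients of $r$ and $s$. This contradicts their algebraic independence over the other moments.

\textbf{CFC.} All three variables involve $n_1$, so they are pairwise dependent. Their joint density $p$ is continuous and positive. Independence of two of them given the third would make the corresponding mixed derivative of $\log p$ vanish wherever $p$ is smooth. On the open set where all $|n_k|>1$,
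\[
-2\log p=x_1^2+(x_2-x_1^2)^2+(x_3-x_1^2-x_2^2)^2+\text{const}.
\]
The mixed derivatives of this function are $8x_1x_2-4x_1$, $-4x_1$ and $-4x_2$. None vanishes identically there.

\textbf{Failure.} Every residual of $x_1$ involves $n_1$, since its derivative in $n_1$ equals one where $x_1=0$. Likewise, every residual of $x_2$ involves $n_2$. Every residual $x_3-g(x_1)$ involves both, since its mixed derivative in $n_1,n_2$ is $4n_1$. So a test of $x_3$ against another variable passes only if $x_2$ is a regressor of $x_3$.

If Phase~1 puts $x_1$ in $L_3$, it follows that $L_3=\{x_1,x_2\}$. Phase~2 then keeps $x_2$, and deletes $x_1$ by Eq.~(\ref{eq:cancel}). Thus CAM-UV never reports $x_1\to x_3$. If all final labels were correct, \texttt{checkVisible} would have to report this edge while $A(3,2)\ne0$. But then $x_2\in Q$, and Eq.~(\ref{eq:cancel}) excludes the edge. \qed

\medskip
The same noises show that Assumptions~\ref{as:faithful} and~\ref{as:nonlinear} can hold together on every DAG. Keep $\mathcal G$ polynomial, and let the functions leaving each vertex be polynomials of distinct degrees at least two.

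\section{RELATED WORKS}\label{app:related}
The model, the unobserved paths, and the idea of tracking the noises shared by two residuals come from \citet{maeda}. They also explain informally why Phase~2 retains only parents; Lemma~\ref{lem:camuv} turns this into an invariant. The case $k=i$ of Lemma~\ref{lem:noise} corresponds to their Lemma~A and to Lemma~4 of \citet{ashman}. CAM-UV-X, the conclusion of Theorem~\ref{thm:main}, and the observation that $Q$ contains the relevant parents are due to \citet{pham}.

\citet{suzuki} search for UBPs by intersecting sets of ancestors of hidden parents, and search for UCPs separately. Lemma~\ref{lem:graph} merges their two tests. Treating $n_i$ together with the terms of the hidden parents as a single error also appears in \citet{montagna}.

Eq.~(\ref{eq:chain}) is the backward recursion familiar from backpropagation~\citep{rumelhart}. Obtaining faithfulness from generic parameters follows the idea of \citet{meek}. The mixed-derivative test for conditional independence is standard; see \citet{spantini}.

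\begin{thebibliography}{10}

\bibitem[Ashman et~al.(2023)]{ashman}
M.~Ashman, C.~Ma, A.~Hilmkil, J.~Jennings, and C.~Zhang (2023).
Causal reasoning in the presence of latent confounders via neural ADMG learning.
\emph{International Conference on Learning Representations}. arXiv:2303.12703.

\bibitem[B\"uhlmann et~al.(2014)]{buhlmann}
P.~B\"uhlmann, J.~Peters, and J.~Ernest (2014).
CAM: Causal additive models, high-dimensional order search and penalized regression.
\emph{Annals of Statistics}, 42(6):2526--2556.

\bibitem[Hoyer et~al.(2008)]{hoyer}
P.~O. Hoyer, D.~Janzing, J.~Mooij, J.~Peters, and B.~Sch\"olkopf (2008).
Nonlinear causal discovery with additive noise models.
\emph{Advances in Neural Information Processing Systems}.

\bibitem[Maeda and Shimizu(2021)]{maeda}
T.~N. Maeda and S.~Shimizu (2021).
Causal additive models with unobserved variables.
\emph{Conference on Uncertainty in Artificial Intelligence}, PMLR 161:97--106. arXiv:2106.02234.

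\bibitem[Meek(1995)]{meek}
C.~Meek (1995).
Strong completeness and faithfulness in Bayesian networks.
\emph{Conference on Uncertainty in Artificial Intelligence}.

\bibitem[Montagna et~al.(2024)]{montagna}
F.~Montagna, P.~M. Faller, P.~Bl\"obaum, E.~Kirschbaum, and F.~Locatello (2024).
Score matching through the roof: linear, nonlinear, and latent variables causal discovery.
arXiv:2407.18755.

\bibitem[Pham et~al.(2026)]{pham}
T.~Pham, T.~N. Maeda, and S.~Shimizu (2026).
Causal additive models with unobserved causal paths and backdoor paths.
\emph{International Conference on Artificial Intelligence and Statistics}, PMLR 300:1585--1593. arXiv:2502.07646.

\bibitem[Rumelhart et~al.(1986)]{rumelhart}
D.~E. Rumelhart, G.~E. Hinton, and R.~J. Williams (1986).
Learning representations by back-propagating errors.
\emph{Nature}, 323:533--536.

\bibitem[Spantini et~al.(2018)]{spantini}
A.~Spantini, D.~Bigoni, and Y.~Marzouk (2018).
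Inference via low-dimensional couplings.
\emph{Journal of Machine Learning Research}, 19.

\bibitem[Suzuki et~al.(2026)]{suzuki}
H.~Suzuki, K.~Kanamori, T.~Takagi, T.~Pham, T.~N. Maeda, and S.~Shimizu (2026).
I-CAM-UV: Integrating causal graphs over non-identical variable sets using causal additive models with unobserved variables.
\emph{AAAI Conference on Artificial Intelligence}. arXiv:2603.03207.

\end{thebibliography}
\end{document}
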